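# On Scaling and the Number of Steps in Newton's Method for Linear Inequalities

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Motzkin and Stewart solve the inequality $Ax\ge0$, where $A$ is $m\times n$ of rank $n$, by minimizing $f(x)=\mathbf 1^{\mathrm T}\exp(-Ax)$. Scaling the rows of $A$ changes $f$ but not the inequality, and we ask how many Newton steps a bad scaling can cost. Let $\chi$ be the supremum of the norms of the diagonally weighted projectors onto the column space of $A$, and let $L=\max\{100,\ln(2m\chi f(x^0)/\epsilon)\}$. We prove that, in exact arithmetic, Newton's method with exact line search comes within $\epsilon$ of $\inf f$ in at most $(CmL)^{3n+1}$ steps, where $C$ is an absolute constant. For fixed $m$ it needs at most $L^{1+o(1)}$ steps. Both bounds also hold for a Wolfe line search with parameters $1/4$ and $1/2$. Thus for fixed $A$ and $\epsilon$, starting from the origin, scale factors whose ratios are at most $\kappa$ cost at most $(\ln\kappa)^{1+o(1)}$ steps. A $3\times2$ example with exact line search shows that the exponent $1$ cannot be lowered.

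## 1 Introduction

The subject of this paper is the speed of a method of Motzkin [9] and Stewart [12] for the inequality $Ax\ge0$, in which $A$ is an $m\times n$ matrix of rank $n$. The method minimizes

$$f(x)=\mathbf 1^{\mathrm T}\exp(-Ax)=\sum_{i=1}^m e^{-a_i^{\mathrm T}x}. \tag{1.1}$$

Stewart proved that Newton's method with line search drives $f$ to its infimum, whether or not the infimum is attained. His main tool is the finiteness of

$$\chi=\sup_D\|P_D\|_\infty,\qquad P_D=A(A^{\mathrm T}DA)^{-1}A^{\mathrm T}D, \tag{1.2}$$

where $D$ ranges over the diagonal matrices with positive diagonal elements [12, Theorem 5]. He gave no bound on the number of steps. In closing he remarked that a scaling of the rows should affect the iteration strongly, because exponentials vary so fast.

We ask how many steps such a scaling can cost. There is reason to expect many. If the scale factors have ratios as large as $\kappa$, then $\chi$ can grow by the factor $\kappa$. A term of $f$ that is invisible in the Hessian may then halt the line search after a tiny fraction of the Newton step, and a zigzag of such steps could last for a time proportional to a power of $\kappa$.

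We shall prove that, for a fixed matrix, this does not happen. Given $0<\epsilon\le f(x^0)$, let $N$ be the first index for which $f(x^N)\le\inf f+\epsilon$, and set

$$L=\max\{100,\ \ln(2m\chi f(x^0)/\epsilon)\}. \tag{1.3}$$

For an exact line search, and for the inexact searches described in §2, we show that

$$N\le(CmL)^{3n+1},\qquad\text{and}\qquad N\le L^{1+o(1)}\ \text{ for fixed } m. \tag{1.4}$$

Here and below $C$ is an absolute constant, and the arithmetic is exact. By the first bound, the number of steps for an integer matrix with a fixed number of columns is polynomial in the length of the data. By the second, the cost of scaling a fixed matrix, starting from the origin, is at most $(\ln\kappa)^{1+o(1)}$. We also give an example that needs a multiple of $\ln\kappa$ steps.

The earlier global bounds known to us for Newton-type methods applied to $f$ itself grow like a power of a diameter or a condition number. Those for the unmodified direction depend on how much the Hessian can vary over a level set [8], or on bounds for its eigenvalues [11]. Trust region and regularized methods [1, 4, 6, 8] need a number of steps roughly proportional to a diameter, measured in the units of the exponents, and acceleration gives the $2/3$ power [6]. This diameter can be exponential in the length of the data [7]. In our example it is at least of order $\kappa$.

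Logarithmic dependence on the condition is known for interior point methods, both for sums of exponentials [3] and for linear programming in terms of the constant (1.2) [14]. Those methods are polynomial in the dimension as well, and we do not compete with them. They obtain their bounds by following the minimizers of a family of barrier functions. The point of (1.4) is that, in fixed dimension, the plain iteration on the single function $f$ also depends only polylogarithmically on the condition.

After some preliminaries in §2, we reduce the problem in §3 to bounding the length of a run of very short steps. In §4 we prove the central inequality, which says that the effect of a short step cannot be undone by other short steps. The bounds (1.4) follow in §5, and the example is given in §6. We end with some open questions.

## 2 Preliminaries

The iteration is $x^{k+1}=x^k+\alpha_kd^k$, where $d^k=-f''(x^k)^{-1}f'(x^k)$. It is best viewed in the column space $\mathcal R$ of $A$. Write $F(u)=\mathbf 1^{\mathrm T}\exp(u)$ and

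$$u^k=-Ax^k,\qquad w^k=\exp(u^k),\qquad z^k=-Ad^k,\qquad f_k=F(u^k).$$

We call $w_i^k$ the *weight* of row $i$, and the passage from $u^k$ to $u^{k+1}=u^k+\alpha_kz^k$ *step* $k$. With $D=\mathrm{diag}(w^k)$ we have $z^k=-P_D\mathbf 1$. Hence

$$\|z^k\|_\infty\le\chi, \tag{2.1}$$

and

$$\sum_iw_i^kz_i^kv_i=-\sum_iw_i^kv_i\qquad(v\in\mathcal R). \tag{2.2}$$

The Newton decrement $\lambda_k\ge0$ is defined by

$$\lambda_k^2=\sum_iw_i^k(z_i^k)^2=-\sum_iw_i^kz_i^k .$$

By the Cauchy inequality $\lambda_k^2\le f_k$. If $\lambda_k=0$, then $x^k$ minimizes $f$ and the iteration stops. We set

$$\pi_k=\alpha_k\lambda_k^2,$$

so that $f_k-f_{k+1}\le\pi_k$ by convexity.

Let $\varphi_k(\alpha)=f(x^k+\alpha d^k)$. All we shall require of the step length $\alpha_k>0$ is that

$$f_k-f_{k+1}\ge\tfrac14\min\{\alpha_k,1\}\lambda_k^2,\qquad \varphi_k'(\alpha_k)\ge-\tfrac12\lambda_k^2. \tag{2.3}$$

These inequalities follow from the Wolfe conditions [15] with parameters $1/4$ and $1/2$. The first lemma shows that they also cover the exact line search.

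**Lemma 1** *Let $\lambda_k>0$. If $\varphi_k$ has a minimizer, the minimizer satisfies (2.3). If it has none, every sufficiently large step length does. Moreover, (2.3) implies that $\alpha_k\ge1/(3\chi)$, and that*

$$\int_0^{\alpha_k}\alpha\,\varphi_k''(\alpha)\,d\alpha\ge\pi_k/8\qquad\text{if }\alpha_k\le\tfrac12. \tag{2.4}$$

**Proof.** Drop the index $k$ from $\varphi$, $w$, $z$, and $\lambda$. The function $\varphi''(\alpha)=\sum w_iz_i^2e^{\alpha z_i}$ is convex, and $\varphi''(0)=-\varphi'(0)=\lambda^2$. Let $a>0$. Either $\varphi''\le\lambda^2$ on $[0,a/2]$, or $\varphi''$ is at most $\varphi''(a/2)$ on that interval and at least $\varphi''(a/2)$ beyond it. Hence

$$\int_0^{a/2}\varphi''\le\max\Big\{\frac{a\lambda^2}2,\ \int_{a/2}^a\varphi''\Big\}. \tag{2.5}$$

If $\alpha_k$ is the minimizer, take $a=\min\{\alpha_k,1\}$. Since $\int_0^a\varphi''\le\lambda^2$, the left side of (2.5) is at most $\lambda^2/2$. Thus $\varphi'\le-\lambda^2/2$ on $[0,a/2]$, which gives (2.3). If there is no minimizer, then $z\le0$. In this case $\varphi$ decreases, $\varphi'\to0$, and $\varphi''\le\lambda^2$. Hence $\varphi(1)\le\varphi(0)-\lambda^2/2$, and (2.3) holds for all large step lengths.

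Now assume (2.3), so that $\int_0^{\alpha_k}\varphi''\ge\lambda^2/2$. By (2.1), $\alpha_ke^{\chi\alpha_k}\ge1/2$, and since $\chi\ge1$ this forces $\alpha_k\ge1/(3\chi)$. If $\alpha_k\le1/2$, then (2.5) with $a=\alpha_k$ gives $\int_{a/2}^a\varphi''\ge\lambda^2/4$, and (2.4) follows. ∎

We also need to replace a long displacement by a shorter one that does nearly as well. Diameter bounds of this kind appear in [3, 13]. Ours rests on the *elementary vectors* of $\mathcal R$, which are its nonzero vectors of minimal support. Their connection with (1.2) is known; see [5]. We use Rockafellar's theorem [10] that every $v\in\mathcal R$ is a sum of at most $m$ elementary vectors whose nonzero components have the signs of the corresponding components of $v$.

**Lemma 2** *Given $u,v\in\mathcal R$ and $M>0$, there is a $\tilde v\in\mathcal R$, with each $\tilde v_i$ between $0$ and $v_i$, such that*

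$$\|\tilde v\|_\infty\le m\chi M,\qquad F(u+\tilde v)\le F(u+v)+e^{-M}F(u).$$

**Proof.** We first show that an elementary vector $g$ satisfies $\|g\|_\infty\le\chi|g_j|$ whenever $g_j\ne0$. Let $J$ consist of $j$ and the indices at which $g$ vanishes. By minimality, a vector of $\mathcal R$ is determined by its components in $J$. Let $D$ have diagonal elements $1$ in $J$ and $\eta$ elsewhere, and let $b$ be the vector whose only nonzero component is $b_j=g_j$. The vector $P_Db$ is the point of $\mathcal R$ nearest to $b$ in the $D$-norm, and the distance from $g$ to $b$ in this norm tends to zero with $\eta$. Hence $P_Db\to g$, and the assertion follows.

Now decompose $v$ by Rockafellar's theorem. If the nonzero components of a summand all exceed $M$ in magnitude, shrink the summand until the smallest has magnitude $M$. Let $\tilde v$ be the new sum. Each summand now has norm at most $\chi M$. For each $i$, either $\tilde v_i=v_i$, or $0\le\tilde v_i\le v_i$, or $\tilde v_i\le-M$. In every case $e^{u_i+\tilde v_i}\le e^{u_i+v_i}+e^{-M}e^{u_i}$. ∎

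If $k<N$, there is a $v\in\mathcal R$ with $F(u^k+v)\le f_k-\epsilon$. Apply Lemma 2 with $M=L$. By convexity, (2.2), and the Cauchy inequality,

$$\epsilon/2\le f_k-F(u^k+\tilde v)\le\sum_iw_i^kz_i^k\tilde v_i\le\lambda_k\sqrt{f_0}\;m\chi L .$$

Together with (1.3) and Lemma 1, this gives

$$f_0e^{-3L}\le\lambda_k^2\le f_0,\qquad\alpha_k\ge e^{-2L}\qquad(k<N). \tag{2.6}$$

In particular $N$ is finite. In §§3–5 we consider only the steps $k<N$.

## 3 Reduction to short steps

In this section we shall show that the iterates with a small decrement are confined to a few short intervals of values of $f$. The statement is in the spirit of Yomdin's quantitative form of Sard's theorem [16], but the proof is elementary.

We classify the iterates by the rough sizes of their weights. Let

$$X_1=100,\qquad X_{j+1}=\exp(X_j/14),$$

and let $X_{\nu-1}$ be the first of these numbers that is at least $6L$. The points $X_1,\dots,X_{\nu-1}$ cut the line into $\nu$ intervals, which we take to be closed on the left. Since $X_{j+1}/28\ge\exp(X_j/28)$, we have $\nu=O(\log^*L)$, where $\log^*L$ is the number of logarithms needed to bring $L$ below $1$.

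For $t>0$, the *$t$-type* of $u^k$ is the list of the intervals that contain the numbers $\ln(t/w_i^k)$, $i=1,\dots,m$. These numbers are affine functions of $x^k$, and $H$ hyperplanes cut $n$-space into at most $(H+1)^n$ such half-open cells. Hence the number of $t$-types is at most

$$\tau=\min\{\nu^m,\ (m\nu)^n\}.$$

**Lemma 3** *Let $t\ge f_0e^{-3L}$. If $\lambda_p^2\le t$, and $u^p$ and $u^q$ have the same $t$-type, then*

$$f_p-f_q\le102\sqrt m\,t .$$

**Proof.** Apply Lemma 2 to $u=u^p$ and $v=u^q-u^p$ with $M=3L$, so that $F(u^p+\tilde v)\le f_q+t$. Write $w$ and $z$ for $w^p$ and $z^p$. By (2.2),

$$f_p-F(u^p+\tilde v)=\sum_ih_i,\qquad h_i=w_i\big[z_i\tilde v_i-(e^{\tilde v_i}-1-\tilde v_i)\big].$$

If $z_i\ge-1$, then maximizing over $\tilde v_i$ gives

$$h_i\le w_i[(1+z_i)\ln(1+z_i)-z_i]\le w_iz_i^2 .$$

If $z_i<-1$, then $w_i<\lambda_p^2\le t$ and $h_i\le w_i|z_i|\,y$, where $y=\max\{-\tilde v_i,0\}$. Let $X=\ln(t/w_i)>0$. We claim that $y\le100e^{X/2}$. Note that $X-v_i=\ln(t/w_i^q)$ lies in the same interval as $X$. If this is the first interval, then $y\le100$. If it is $[X_j,X_{j+1})$, then $y\le X_{j+1}\le e^{X/2}$. If it is the last, then $y\le3m\chi L\le e^{3L}\le e^{X/2}$. This proves the claim, and so $h_i\le100\sqrt{tw_i}\,|z_i|$.

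Summing over $i$, we get $\sum h_i\le\lambda_p^2+100\sqrt{mt}\,\lambda_p\le101\sqrt m\,t$. ∎

For $0<\beta\le1/2$, call a set of consecutive steps a *$\beta$-stretch* if

$$\sum\pi_k\le\beta\min\lambda_k^2, \tag{3.1}$$

the sum and the minimum being taken over these steps. The step lengths in a $\beta$-stretch add up to at most $\beta$, and any consecutive part of a $\beta$-stretch is again one.

**Theorem 4** *If no $K$ consecutive steps form a $\beta$-stretch, then*

$$N\le4100\sqrt m\,\tau LK/\beta .$$

**Proof.** Divide the steps into $\lfloor N/K\rfloor$ groups of $K$ consecutive steps and a remainder. In each group choose an index $k$ at which $\lambda_k$ is least. Either some step length in the group exceeds $1$, or the sum of its $\pi$'s exceeds $\beta\lambda_k^2$ with all step lengths at most $1$. In both cases (2.3) shows that $f$ decreases over the group by at least $\beta\lambda_k^2/4$.

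Let $t$ be the number of the form $2^{-j}f_0$ for which $t/2<\lambda_k^2\le t$. Label the group with $t$ and the $t$-type of $u^k$. By (2.6) there are at most $5L\tau$ labels. If $r$ groups have the same label, then $f$ decreases by at least $(r-2)\beta t/8$ between the chosen iterates of the first and the last of them. By Lemma 3, $r\le818\sqrt m/\beta$. Hence $\lfloor N/K\rfloor\le4090\sqrt m\,\tau L/\beta$, and the result follows. ∎

## 4 Why short steps cannot be retraced

It remains to bound the length of a stretch. Throughout this section we consider the steps $p,\dots,q-1$, and we assume that

$$T=\sum_{k=p}^{q-1}\alpha_k\le\tfrac12 .$$

Set

$$\Pi=\sum_{k=p}^{q-1}\pi_k,\qquad\sigma_i^k=\sqrt{w_i^k},\qquad\ell_i=\sum_{k=p}^{q-1}\sigma_i^k\,|u_i^{k+1}-u_i^k| .$$

By the inequalities of Minkowski and Cauchy,

$$\sum_i\ell_i^2\le\Big(\sum_k\alpha_k\lambda_k\Big)^2\le T\Pi . \tag{4.1}$$

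We shall measure the separation of two iterates by the Bregman divergence of $F$, namely $V(j,k)=\sum_iV_i(j,k)$, where

$$V_i(j,k)=\int_{u_i^j}^{u_i^k}(\xi-u_i^j)e^\xi\,d\xi=w_i^k(e^{-\Delta}-1+\Delta)\ge0,\qquad\Delta=u_i^k-u_i^j .$$

For any $j$ and $k$,

$$\tfrac14w_i^k\Delta\le V_i(j,k)\le w_i^k\Delta\qquad\text{if }\Delta\ge\tfrac34 . \tag{4.2}$$

Moreover $V(k,k+1)=\varphi_k(0)-\varphi_k(\alpha_k)+\alpha_k\varphi_k'(\alpha_k)$, which is the integral in (2.4). Hence

$$V(k,k+1)\ge\pi_k/8\qquad(p\le k<q). \tag{4.3}$$

Thus a step creates a divergence of order $\pi_k$. The plan is to show that the error terms tending to remove it are only of order $T\Pi$. The first lemma says that a row of large weight hardly moves.

**Lemma 5** *Let $p\le j\le k\le q$ and $\Delta=u_i^k-u_i^j$.*

1. *The decreases of $\sigma_i$ over the steps $p,\dots,q-1$ add up to at most $\ell_i/2$.*
2. *If $|\Delta|\ge1/4$, then $\sigma_i^j\le5\ell_i$.*
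3. *If $\Delta\le1$, then $V_i(j,k)\le25\ell_i^2$.*

**Proof.** The first assertion follows from $1-e^{\delta/2}\le|\delta|/2$. If $\sigma_i^j>5\ell_i$, it shows that $\sigma_i^l\ge0.9\,\sigma_i^j$ for $j\le l\le q$. Hence

$$|\Delta|\le\ell_i/(0.9\,\sigma_i^j)<1/4, \tag{4.4}$$

which proves the second. For $\Delta\le1$ we have

$$V_i(j,k)=w_i^j\int_0^\Delta\xi e^\xi\,d\xi\le w_i^j\min\{1,\Delta^2\}.$$

The third assertion is now immediate if $\sigma_i^j\le5\ell_i$, and it follows from (4.4) otherwise. ∎

The next theorem is the heart of the paper. It uses the fact that the gradient and the Hessian of $f$ are built from the same weights, as expressed in (2.2).

**Theorem 6** *Let $p\le s\le q$, and let $\mathcal I$ be the set of rows $i$ such that $u_i^l<u_i^s-1$ for some $l$ with $p\le l\le q$. Then for $p\le j\le k\le q$,*

$$V(s,k)\ge\tfrac12V(s,j)-E,\qquad E=T\Pi+2\sum_{i\in\mathcal I}\sigma_i^s(\sigma_i^s+\ell_i).$$

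**Proof.** Let $G_i(\xi)=(\xi-u_i^s)e^\xi$. Then

$$V(s,l+1)-V(s,l)=\alpha_l\sum_iG_i(u_i^l)z_i^l+\sum_ir_i^l,\qquad r_i^l=\int_{u_i^l}^{u_i^{l+1}}\big[G_i(\xi)-G_i(u_i^l)\big]d\xi .$$

Taking $v=u^l-u^s$ in (2.2), we get

$$\sum_iG_i(u_i^l)z_i^l=-\sum_iw_i^l(u_i^l-u_i^s)=-\big[V(s,l)+f_l-f_s\big].$$

Since $f_l-f_s\le\Pi$, it follows that

$$V(s,l+1)\ge(1-\alpha_l)V(s,l)-\alpha_l\Pi+\sum_ir_i^l . \tag{4.5}$$

We must bound the negative remainders. The function $G_i$ increases on $[u_i^s-1,\infty)$ and has the sign of $\xi-u_i^s$. Hence $r_i^l\ge0$ if $i\notin\mathcal I$, and also if $u_i^l\ge u_i^s$.

Suppose then that $i\in\mathcal I$ and $u_i^l<u_i^s$. Since $ye^{-y/2}\le1$ for $y\ge0$,

$$0\le-G_i(\xi)\le\sigma_i^se^{\xi/2}\qquad(\xi\le u_i^s).$$

If $u_i$ decreases at step $l$, then

$$r_i^l\ge G_i(u_i^l)\,|u_i^{l+1}-u_i^l|\ge-\sigma_i^s\sigma_i^l\,|u_i^{l+1}-u_i^l| .$$

These lower bounds add up to at least $-\sigma_i^s\ell_i$. If $u_i$ increases, then

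$$r_i^l\ge\int_{u_i^l}^{u_i^{l+1}}G_i(\xi)\,d\xi\ge-2\sigma_i^s\big[\min\{\sigma_i^{l+1},\sigma_i^s\}-\sigma_i^l\big].$$

The bracket is the increase in the quantity $\min\{\sigma_i,\sigma_i^s\}$. This quantity stays between $0$ and $\sigma_i^s$, and by Lemma 5 its decreases add up to at most $\ell_i/2$. Its increases therefore add up to at most $\sigma_i^s+\ell_i/2$.

Altogether, the negative remainders of row $i$ add up to at least $-2\sigma_i^s(\sigma_i^s+\ell_i)$. The theorem now follows on iterating (4.5), because $\prod(1-\alpha_l)\ge1-T\ge1/2$. ∎

In particular, a step that is not too small in comparison with the later ones leaves some row raised.

**Corollary 7** *If $T\Pi\le\pi_p/3000$, there is a row $i$ such that*

$$\Delta=u_i^q-u_i^p>1,\qquad w_i^q\Delta\ge\frac{\pi_p}{32m},\qquad\sigma_i^p\le5\ell_i .$$

**Proof.** Take $s=p$ in Theorem 6. By Lemma 5, $\sigma_i^p\le5\ell_i$ for $i\in\mathcal I$, so that $E\le61T\Pi$ by (4.1). With $j=p+1$ and $k=q$, the theorem and (4.3) give

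$$V(p,q)\ge\pi_p/16-61T\Pi .$$

By Lemma 5, the rows with $u_i^q-u_i^p\le1$ contribute at most $25T\Pi$ to $V(p,q)$. The others therefore contribute at least $\pi_p/32$. The first two assertions now follow from (4.2), and the third from Lemma 5. ∎

## 5 Counting the steps

We can now prove the bounds (1.4). The idea of the first is that within a stretch the iteration cannot return to a set of weights it has already had.

**Theorem 8** *If the step lengths satisfy (2.3), then*

$$N\le(CmL)^{3n+1}.$$

**Proof.** Let $K=\lfloor(30mL)^n\rfloor$ and $\beta=10^{-5}/K$. By Theorem 4 and the inequality $\tau\le(m\nu)^n$, it is enough to show that there is no $\beta$-stretch of $K$ steps.

Suppose there is one. Let $t$ be its least $\lambda_k^2$, and set $\theta=te^{-4L}$. By (2.6) we have $\ln(w_i^k/t)\le3L$ and $\pi_k\ge te^{-2L}$ on the stretch. Since $m\chi\le e^L$, it follows that

$$m\chi\theta\le e^{-L}\pi_k . \tag{5.1}$$

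Cut the line at the multiples of $1/4$ in $[-4L-1,3L+1]$, and classify the iterates by the intervals that contain the numbers $\ln(w_i^k/t)$. There are at most $29L$ cuts, and hence at most $K$ classes. Thus two of the $K+1$ iterates, say $u^p$ and $u^q$ with $p<q$, belong to the same class. Call row $i$ *small* if $w_i^p$ and $w_i^q$ are both less than $\theta$. For every other row,

$$|u_i^q-u_i^p|\le1/4 . \tag{5.2}$$

We apply §4 to the steps $p,\dots,q-1$. Let $\pi_s$ be the largest of their $\pi$'s, so that

$$T\Pi\le\beta K\pi_s=10^{-5}\pi_s . \tag{5.3}$$

To bound the error $E$ in Theorem 6, we claim that

$$\sigma_i^s(\sigma_i^s+\ell_i)\le56\ell_i^2+2\theta\qquad(i\in\mathcal I).$$

This is clear if $\sigma_i^s\le7\ell_i$, so suppose that $\sigma_i^s>7\ell_i$. By Lemma 5, $|u_i^q-u_i^s|<1/4$. If the row is small, then $w_i^s\le e^{1/4}\theta$, and the claim holds. If it is not, then $|u_i^p-u_i^s|<1/2$ by (5.2). Since $i\in\mathcal I$, some $u_i^l$ is then less than $u_i^p-1/2$. By Lemma 5, $\sigma_i^p\le5\ell_i$, whence $\sigma_i^s\le5e^{1/4}\ell_i\le7\ell_i$, contrary to our supposition. This proves the claim, and by (4.1),

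$$E\le113T\Pi+4m\theta .$$

Now use Theorem 6 twice, with $(j,k)=(p,s)$ and with $(j,k)=(s+1,q)$. Since $V(s,s)=0$, we get, with the help of (4.3),

$$V(s,p)\le2E,\qquad V(s,q)\ge\pi_s/16-E . \tag{5.4}$$

On the other hand, $V(s,q)$ cannot be much larger than $V(s,p)$. Let $\Delta=u_i^q-u_i^s$, and note that $\Delta\le\chi$ by (2.1). If $\Delta\le1$, then $V_i(s,q)\le25\ell_i^2$. If $\Delta>1$ and the row is small, then $V_i(s,q)\le\chi\theta$. If $\Delta>1$ and the row is not small, then $u_i^p-u_i^s\ge3\Delta/4$ and $w_i^p\ge e^{-1/4}w_i^q$, so that $V_i(s,q)\le7V_i(s,p)$ by (4.2). Hence

$$V(s,q)\le25T\Pi+m\chi\theta+7V(s,p).$$

Combining this with (5.4), we find that

$$\pi_s/16\le1720\,T\Pi+61m\chi\theta .$$

This contradicts (5.1) and (5.3). ∎

For the second bound we use the much coarser classification by $t$-types. The iteration may return to a type, but we shall see that it can do so only a few times unless a much larger step intervenes.

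**Theorem 9** *If the step lengths satisfy (2.3), then*

$$N\le L\,(\ln L)^{Cm\nu^m},\qquad\nu=O(\log^*L).$$

*In particular, for fixed $m$ we have $N\le L^{1+o(1)}$ as $L\to\infty$, uniformly in $A$, $x^0$, and $\epsilon$.*

**Proof.** Set

$$h=\lfloor4\ln L\rfloor,\qquad d=(m+1)\nu^m,\qquad K=\binom{h+d}{d},\qquad\beta=(32mK)^{-200}.$$

Since $K\le(h+1)^d$ and $\tau\le\nu^m$, Theorem 4 will give the result once we show that there is no $\beta$-stretch of $K$ steps.

Suppose there is one. Let $t$ be its least $\lambda_k^2$, and put $\rho_k=\pi_k/t$. By (2.6) and (3.1),

$$e^{-2L}\le\alpha_k\le\rho_k\le\beta .$$

Define the *level* of step $k$ to be $\lfloor\log_{3/2}(\ln\rho_k/\ln\beta)\rfloor$. At most $h$ levels occur. If the level of step $k$ is not below that of step $s$, then $\rho_k\le\rho_s^{2/3}$.

Call the steps $s_1<\dots<s_r$ a *chain* if, for each $a$, no step $k$ with $s_a\le k\le s_r$ has a level below that of $s_a$. A subsequence of a chain is a chain. We shall show that a chain has at most $d$ members.

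If this is false, there is a chain $s_1<\dots<s_{m+2}$ whose iterates all have the same $t$-type. Fix $a\le m+1$, write $\rho=\rho_{s_a}$, and let $P_a$ be the sum of the $\rho_k$ with $s_a\le k<s_{m+2}$. Then

$$P_a\le K\rho^{2/3}\le\rho^{7/12}.$$

For any consecutive part of these steps, the quantities of §4 satisfy

$$T\Pi\le tP_a^2\le\pi_{s_a}/3000,\qquad\ell_i\le\sqrt t\,P_a .$$

Thus Corollary 7 applies with $p=s_a$ and $q=s_{a+1}$. It yields a row $i=i_a$ for which, with $\omega=w_i^q/t$ and $\Delta=u_i^q-u_i^p$,

$$\omega\Delta\ge\frac\rho{32m},\qquad\sigma_i^{s_a}\le5\sqrt t\,P_a . \tag{5.5}$$

We claim that $\omega\ge\rho^{13/12}$. Otherwise $\omega<\beta$, and (5.5) gives

$$\Delta\ge\omega^{-1/13}/(32m)\ge\omega^{-1/14}.$$

Since $\Delta\le\chi$, (5.5) also gives $\omega\ge e^{-4L}$. Hence $X=\ln(1/\omega)$ lies between $100$ and $4L$, and so belongs to one of the bounded intervals $[X_j,X_{j+1})$ of §3. But

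$$\ln(t/w_i^p)=X+\Delta\ge e^{X/14}\ge X_{j+1},$$

so that $u^p$ and $u^q$ have different $t$-types. This contradiction proves the claim.

The row $i_a$ is now too heavy to be used again. Indeed, for $a<b\le m+1$, the first part of Lemma 5 gives

$$\sigma_{i_a}^{s_b}\ge\sqrt t\,\big(\rho^{13/24}-P_a/2\big)>5\sqrt t\,P_a\ge5\sqrt t\,P_b .$$

By the second inequality in (5.5), taken at $b$, we have $i_b\ne i_a$. Thus the rows $i_1,\dots,i_{m+1}$ are distinct, which is impossible. Hence a chain has at most $d$ members.

Finally, we show by induction on $h+d$ that a set of consecutive steps having at most $h$ levels, and no chain of more than $d$ members, has fewer than $\binom{h+d}d$ steps. This is trivial if the set is empty, as it must be when $h=0$ or $d=0$. Otherwise let $s$ be its first step of lowest level. The steps before $s$ have at most $h-1$ levels. Any chain among the steps after $s$ can be extended by putting $s$ in front, and so has at most $d-1$ members. The number of steps is therefore at most

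$$\Big[\binom{h+d-1}{d}-1\Big]+1+\Big[\binom{h+d-1}{d-1}-1\Big]=\binom{h+d}{d}-1 .$$

Our stretch thus has fewer than $K$ steps, a contradiction. ∎

We can now return to the question of the introduction.

**Corollary 10** *Let $x^0=0$, and let the step lengths satisfy (2.3).*

1. *Fix $A$ and $\epsilon$. If the rows of $A$ are multiplied by positive factors whose ratios are at most $\kappa$, then $N\le(\ln\kappa)^{1+o(1)}$ as $\kappa\to\infty$, uniformly over all such scalings.*
2. *Fix $n$, and let the elements of $A$ be integers of at most $b$ bits. If $Ax>0$ has a solution, the iteration finds one in a number of steps that is polynomial in $m$ and $b$.*

**Proof.** If $S$ is the diagonal matrix of scale factors, the weighted projector of $SA$ is $SP_{SDS}S^{-1}$. Hence the scaling multiplies $\chi$ by at most $\kappa$. Since $f_0=m$, the first assertion follows from Theorem 9.

For the second, we use the theorem of Ben-Tal and Teboulle [2] that a diagonally weighted least squares solution is a convex combination of the solutions of the nonsingular $n\times n$ subsystems. By Cramer's rule, $\chi$ is then at most $n$ times the largest magnitude of a minor of order $n$, so that $\chi\le n\cdot n!\,2^{nb}$. If $Ax>0$ has a solution, then $\inf f=0$, and any $x$ with $f(x)<1$ is a solution. Now apply Theorem 8 with $\epsilon=1/2$. ∎

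## 6 A lower bound

Some dependence on the scaling is unavoidable, even if only one row of a very small matrix is scaled. Let

$$A=\begin{pmatrix}0&\kappa\\2&0\\-1&1\end{pmatrix}. \tag{6.1}$$

The inequality $Ax>0$ has the solution $(1\ \,2)^{\mathrm T}$, and so $\inf f=0$.

**Theorem 11** *There is a constant $c>0$ such that, for all sufficiently large $\kappa$, Newton's method with exact line search, applied to (6.1) from $x^0=0$, has $f(x^k)>1$ for all $k\le c\ln\kappa$.*

**Proof.** The iteration is invariant under linear changes of variables. With $v=\kappa x_2$, $\zeta=x_1-x_2/3$, and $\mu=2/(3\kappa)$,

$$f=e^{-v}+e^{-\mu v}\psi(\zeta),\qquad\psi(\zeta)=e^{-2\zeta}+e^\zeta .$$

The function $\psi$ has its minimum at $\zeta^*=\frac13\ln2$, and $\psi(\zeta^*)>1.8$. The idea is that the error in $\zeta$ never becomes small enough to permit a long step in $v$. Set

$$e_k=|\zeta_k-\zeta^*|,\qquad\theta_k=e^{-v_k}/e_k^2 .$$

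We shall choose a large absolute constant $M$ and then take $\mu$ small. The symbol $\asymp$ means that a ratio lies between two positive constants, and these constants, like those implied by $O$, do not depend on $M$ or $\mu$.

We claim that if

$$0\le v_k\le\tfrac12\ln(1/\mu),\qquad M^{-1/2}\le\theta_k\le M, \tag{6.2}$$

then $v_k\le v_{k+1}\le v_k+2\ln M$ and $M^{-1/2}\le\theta_{k+1}\le M$. The conditions (6.2) hold for $k=0$. The claim therefore shows that they hold for all $k\le\ln(1/\mu)/(4\ln M)$, and for these $k$ we have $f_k\ge1.8e^{-\mu v_k}>1$.

To prove the claim, write $w=e^{-v_k}\ge\sqrt\mu$ and $B=e^{-\mu v_k}$. For $0\le v\le\frac12\ln(1/\mu)+2\mu^{-1/2}$ we have $e^{-\mu v}\ge1/2$. In this range $f\le f_0=3$ implies $\psi\le6$, and hence $\psi''\asymp1$ and $|\psi'|\asymp|\zeta-\zeta^*|$. Solving the Newton equations for the direction $(a,b)$ in the variables $(v,\zeta)$, we get

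$$a=\frac{w+\mu BQ}{w+\mu^2BQ},\qquad b=-(1-\mu a)\frac{\psi'}{\psi''},\qquad Q=\psi-\frac{\psi'^2}{\psi''},$$

where $\psi$ and its derivatives are evaluated at $\zeta_k$. By the Cauchy inequality $0\le Q\le6$. Thus $1\le a\le2$, while $|b|\asymp e_k$ and $b$ points toward $\zeta^*$.

Since $e_k^2\ge\sqrt\mu/M$, a step of length $\mu^{-1/2}$ would make $|\zeta|$ so large that $f>3$. Hence the line search has a minimizer $\alpha<\mu^{-1/2}$, and the new iterate lies in the range described above. With $w_+=we^{-a\alpha}$ and $B_+=e^{-\mu v_{k+1}}$, the condition for the minimum is

$$B_+\psi'(\zeta_{k+1})\,b=a\big[w_++\mu B_+\psi(\zeta_{k+1})\big].$$

The right side is positive, so $\zeta_k$ and $\zeta_{k+1}$ lie on opposite sides of $\zeta^*$. With $r=e_{k+1}/e_k$, it follows that

$$\alpha\asymp1+r,\qquad e_ke_{k+1}\asymp w_++\mu . \tag{6.3}$$

The second relation gives $r=O(Me^{-\alpha}+M\sqrt\mu)$. If $\alpha>\ln M$, then $r=O(1)$ and so $\alpha=O(1)$, which is false for large $M$. Hence $\alpha\le\ln M$, and the assertion about $v_{k+1}$ follows.

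In particular $w_+\ge w/M^2\ge\mu$, and (6.3) gives

$$r\asymp\theta_ke^{-a\alpha},\qquad\theta_{k+1}\asymp1/r .$$

Since $r=O(\alpha)=O(\ln M)$, we have $\theta_{k+1}\ge M^{-1/2}$. If $r\ge1$, then $\theta_{k+1}=O(1)$. If $r<1$, then $\alpha=O(1)$, and $\theta_{k+1}\asymp1/\theta_k\le M^{1/2}$. In either case $\theta_{k+1}\le M$. ∎

By Corollary 10, the same iteration reaches $f\le1$ in $(\ln\kappa)^{1+o(1)}$ steps. Note that $f\le1$ requires $v\ge0.8\kappa$. A method that changes the exponents by a bounded amount at each step would therefore need a number of steps proportional to $\kappa$.

## 7 Conclusions

For a fixed matrix, the worst effect of row scaling on Newton's method with line search is logarithmic, apart from the $o(1)$ in the exponent. Individual steps may be very short, but by Theorem 6 they cannot be retraced. The proofs in §§2–5, other than that of Corollary 10, use only the fact that differences of iterates lie in $\mathcal R$. Theorems 8 and 9 therefore hold without change for $\sum c_ie^{-a_i^{\mathrm T}x}$ with arbitrary positive coefficients, which is the objective of an unconstrained geometric program.

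Several questions remain. We do not know whether the $o(1)$ in Theorem 9 can be removed, or whether the exponent of $L$ in Theorem 8 must grow with $n$. The constants are far too large to be of practical use, and we make no claim that the method is polynomial when $n$ varies.

Our bounds concern the value of $f$, which suffices for the strict inequality $Ax>0$. When only some components of $Ax$ can be made positive, Stewart's procedure must also recognize which they are, and we have not bounded the accuracy that this requires. Finally, Theorem 6 depends on the special form of the exponential, and it would be interesting to know which other functions have a similar property.
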